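# Precision-Recall AUC at Fixed ROC AUC: A Short Proof of the Maximum and a Correction of the Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Mihelich et al., 2024) gives formulas for the largest and smallest Precision-Recall area ($AUC_{PR}$) over all ROC curves with a given area $AUC_{ROC}$ and a given class ratio. We prove the formula for the maximum, in full generality, from two pointwise inequalities. The formula for the minimum cannot be proved, because it is false whenever $0<AUC_{ROC}<1$. A ranking of five examples already violates it. We determine the true minimum over the same class of curves, in terms of the unique root of an explicit scalar equation, using the intermediate value theorem and one tangent-line inequality. The published minimum becomes a valid lower bound when multiplied by $8/9$, and no larger universal factor works.

## 1. Introduction

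How much does the ROC area of a binary classifier say about its Precision-Recall (PR) area? Let $a>0$ be the number of negative examples per positive one, and let $c=1-AUC_{ROC}$. Theorem 3.5 of (Mihelich et al., 2024) asserts that the maximum and minimum of $AUC_{PR}$ are, respectively,

$$U=1-a\ln\frac{1+a}{1-c+a},\qquad L=1-ac\ln\frac{1+ac}{ac}. \tag{1}$$

Only the first assertion is true, so the theorem as printed has no proof. We solve both of its optimization problems, with no added hypothesis. Our contributions are as follows:

1. We prove in a few lines that the maximum is $U$.

2. We refute the value $L$ with five examples, and show that it is too large for every $a>0$ and $0<c<1$.

3. For all these parameters, we find the exact minimum and the curve that attains it.

4. We show that the minimum is always at least $\frac89L$, and that it equals $\frac{8}{9(1+2ac)}$ when $\frac56\le ac\le\frac{4a+1}{6}$.

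The proofs are self-contained and use only elementary calculus.

## 2. Related Work

The correspondence between ROC and PR curves was studied by (Davis & Goadrich, 2006), who showed that the two areas can order classifiers differently. Later, (Boyd et al., 2012) computed the smallest PR area when only the class ratio is fixed.

The problem at fixed $AUC_{ROC}$, its integral formulation and the maximizing curve come from (Mihelich et al., 2024). Theirs is the only earlier proof of the maximum that we know. It combines a continuity lemma, approximation by step functions, a local perturbation and a Taylor expansion. Our proof needs none of these. For the minimum, they appeal to the same arguments without giving details. We know of no earlier correction.

The closest antecedent of our lower bounds is (Joachims, 2002). For a ranking with $R$ positives and $Q$ misordered pairs, he bounds average precision from below by $(\sum_{i=1}^R\sqrt i)^2/\big(R(Q+\binom{R+1}{2})\big)$. The first inequality of Corollary 3.6 is the continuous form of his bound, and the square-root shape of our minimizer is implicit in it. That bound does not use the monotonicity of the ROC curve or the limited supply of negatives. The exact minimum depends on both.

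Our tools are classical. One step for the maximum is a case of the inequality of (Steffensen, 1918), whose one-line proof we include. For the minimum, we certify a candidate by a tangent line and complementary slackness, as is usual in convex optimization (Boyd & Vandenberghe, 2004). Flattening a candidate to keep it monotone is the idea known as ironing (Myerson, 1981).

## 3. Results

We first set up the problem and give the counterexample. We then state and prove the corrected theorem.

### 3.1. Notations

Let $N^+$ and $N^-$ be the numbers of positive and negative examples, and set

$$a=\frac{N^-}{N^+}>0,\qquad c=1-AUC_{ROC},\qquad m=ac.$$

Let $f(x)$ be the false positive rate at recall $x$. The function $f:[0,1]\to[0,1]$ is nondecreasing and has integral $c$. We work with $g=af$, the number of false positives divided by $N^+$. The precision at recall $x>0$ is $x/(x+g(x))$, so

$$AUC_{PR}=T(g):=\int_0^1\frac{x}{x+g(x)}\,dx.$$

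We seek the extreme values of $T$ on

$$\mathcal G=\Big\{g:[0,1]\to[0,a]\ \text{ nondecreasing},\ \int_0^1 g=m\Big\}.$$

This is the setting of equation (7) in (Mihelich et al., 2024). Their conditions $f(0)=0$ and $f(1)=1$ affect no integral, so we omit them. As in that paper, the extrema are over all curves. They bound $T$ for each finite dataset, but need not be attained at a given sample size.

If $c=0$ or $c=1$, then $g=0$ or $g=a$ almost everywhere. Both formulas in (1) then give the only possible value of $T$, with $L$ read as $1$ at $c=0$. We therefore assume $0<c<1$.

### 3.2. A counterexample to the published minimum

**Proposition 3.1.** *The ranking $(-,-,+,-,+)$, listed by decreasing score, has $AUC_{PR}<L$.*

**Demonstration 3.2.** Here $g=1$ on $(0,\frac12)$ and $g=\frac32$ on $(\frac12,1)$, so $m=\frac54$. Integration gives

$$T(g)=1-\ln\tfrac32-\tfrac32\ln\tfrac54\approx0.2598,\qquad L=1-\tfrac54\ln\tfrac95\approx0.2653.$$

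In exact terms,

$$4\,(L-T(g))=\ln\frac{5^{11}}{2^{16}\,3^6}=\ln\frac{48\,828\,125}{47\,775\,744}>0.\qquad\square$$

**Remark 3.1.** Appending negatives to the bottom of the ranking changes neither $T(g)$ nor $L$. With 17 more negatives, the counterexample has $AUC_{ROC}=0.875$.

### 3.3. Main theorem: the extreme values of $AUC_{PR}$ at fixed $AUC_{ROC}$

The minimizing curve will rise until some recall $t$ and then stay at a height $h$. To describe it, let

$$I=\{t\in[0,1]:\ t-t^2/6\le m\}.$$

Since $t-t^2/6$ increases on $[0,1]$, this is an interval $[0,\tau]$ with $\tau>0$. For $t\in I$, put

$$h=h(t)=\frac{6m-t^2}{6-2t}=t+\frac{m-t+t^2/6}{1-t/3}. \tag{2}$$

Then $h(t)\ge t$ and $h(0)=m$, so $h$ is positive on $I$. We can thus define the continuous function

$$D(t)=\int_t^1\Big(\frac{x}{(x+h)^2}-\frac{t}{(t+h)^2}\Big)dx=\ln\frac{1+h}{t+h}-\frac{1-t}{t+h}\Big(\frac{h}{1+h}+\frac{t}{t+h}\Big). \tag{3}$$

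**Theorem 3.3.** *Let $a>0$ and $0<c<1$.*

*(i) The maximum of $T$ on $\mathcal G$ is*

$$AUC_{PR}^{max}=1-a\ln\frac{1+a}{1-c+a}=U.$$

*(ii) The equation*

$$\min\{D(t),\ a-h(t)\}=0 \tag{4}$$

*has exactly one root $t$ in $I$. With $h=h(t)$, the minimum of $T$ on $\mathcal G$ is*

$$AUC_{PR}^{min}=1-t+\frac{2t^2}{3(t+h)}-h\ln\frac{1+h}{t+h}, \tag{5}$$

*and it is strictly smaller than $L$.*

**Demonstration 3.4 (maximum).** Let $g^*\in\mathcal G$ equal $0$ on $[0,1-c)$ and $a$ on $[1-c,1]$. For every $g\in\mathcal G$,

$$1-T(g)=\int_0^1\frac{g}{x+g}\,dx\ \ge\ \int_0^1\frac{g}{x+a}\,dx\ \ge\ \int_0^1\frac{g^*}{x+a}\,dx=a\ln\frac{1+a}{1-c+a}.$$

The first inequality holds because $g\le a$. Since $\int_0^1(g-g^*)=0$, the second follows by integrating

$$\big(g(x)-g^*(x)\big)\Big(\frac1{x+a}-\frac1{1-c+a}\Big)\ge0,$$

where both factors are nonnegative before $1-c$ and nonpositive after it. Both inequalities are equalities for $g=g^*$. $\square$

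**Demonstration 3.5 (minimum).**

*A root exists.* The integrand in (3) factors as

$$w(x):=\frac{x}{(x+h)^2}-\frac{t}{(t+h)^2}=\frac{(x-t)(h^2-tx)}{(x+h)^2(t+h)^2}. \tag{6}$$

At $t=0$ we have $D>0$ and $a-h=a-m>0$. At $t=\tau$ we have $D\le0$: either $\tau=1$ and the integral vanishes, or $h=\tau$ by (2) and $w\le0$ by (6). By the intermediate value theorem, (4) has a root, and every root is positive. Fix any root $t$. It satisfies

$$0<t\le h\le a,\qquad D(t)\ge0,\qquad (a-h)D(t)=0. \tag{7}$$

*The value (5) is attained.* Define

$$g_t(x)=\begin{cases}(t+h)\sqrt{x/t}-x&\text{if }0\le x\le t,\\ h&\text{if }t\le x\le1.\end{cases}$$

On $(0,t)$ its derivative is $\frac{t+h}{2\sqrt{xt}}-1$, which is positive because $h\ge t$. So $g_t$ rises strictly from $0$ to $h\le a$ and is then constant. Its integral is $h(1-t/3)+t^2/6$, which equals $m$ by (2). Hence $g_t\in\mathcal G$. Moreover,

$$T(g_t)=\int_0^t\frac{\sqrt{xt}}{t+h}\,dx+\int_t^1\frac{x}{x+h}\,dx$$

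is the right-hand side of (5).

*No curve has a smaller value.* Let $g\in\mathcal G$. For $x>0$, the function $y\mapsto x/(x+y)$ is strictly convex on $[0,\infty)$, so it lies above its tangent at $y=g_t(x)$. Integrating gives

$$T(g_t)-T(g)\le\int_0^1\frac{x}{(x+g_t)^2}\,(g-g_t)\,dx=\int_t^1 w\,(g-h)\,dx. \tag{8}$$

For the equality, note that the weight $x/(x+g_t)^2$ equals the constant $t/(t+h)^2$ on $(0,t]$. We may subtract this constant from the weight on all of $(0,1]$, because $\int_0^1(g-g_t)=0$.

Let $r=\min\{1,h^2/t\}$, which lies in $[t,1]$. By (6), $w\ge0$ on $[t,r]$ and $w\le0$ on $(r,1]$. As $g$ is nondecreasing, $w(x)g(x)\le w(x)g(r)$ throughout $[t,1]$. With (7) and (8), this gives

$$T(g_t)-T(g)\le\big(g(r)-h\big)D(t)\le(a-h)D(t)=0.$$

Thus $g_t$ is a minimizer.

Finally, the inequality in (8) is strict unless $g=g_t$ almost everywhere. Two different roots would give two different continuous minimizers, so the root is unique. Taking for $g$ the constant $m$, whose value is $T(g)=L$, gives $T(g_t)<L$. $\square$

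**Remark 3.2.** Setting $t=0$ in (5) returns $L$, the value of the constant curve proposed by (Mihelich et al., 2024). Along that curve, the marginal loss of precision from false positives is $x/(x+m)^2$, which vanishes at $x=0$. Moving a little of the area of $g$ away from the smallest recalls therefore lowers $T$.

### 3.4. A closed form for imbalanced datasets

**Corollary 3.6.** *For all $a>0$ and $0<c<1$,*

$$AUC_{PR}^{min}\ \ge\ \frac{8}{9(1+2ac)}\ \ge\ \frac89\,L. \tag{9}$$

*The first inequality is an equality when $\frac56\le ac\le\frac{4a+1}{6}$. In the bound $AUC_{PR}^{min}\ge\frac89L$, no larger constant is valid for all $a$ and $c$.*

**Demonstration 3.7.** For $g\in\mathcal G$, the Cauchy–Schwarz inequality gives

$$\frac49=\Big(\int_0^1\sqrt x\,dx\Big)^2\le T(g)\int_0^1(x+g)\,dx=T(g)\Big(\frac12+m\Big).$$

Since $x\mapsto x/(x+m)$ is concave, its integral $L$ is at most its value at $\frac12$, which is $1/(1+2m)$. This proves (9).

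If $\frac56\le m\le\frac{4a+1}6$, then $1\in I$, $D(1)=0$ and $h(1)=\frac{6m-1}4\le a$. So $t=1$ is the root of (4), and (5) reduces to $\frac{2}{3(1+h)}=\frac8{9(1+2m)}$.

For fixed $c\le\frac23$, this case applies to all $a\ge\frac5{6c}$. As $a\to\infty$ we have $(1+2m)L\to1$, so $AUC_{PR}^{min}/L\to\frac89$. $\square$

## 4. Consequences of the Corrected Theorem

### 4.1. The worst case is lower than reported

The table revisits three examples from (Mihelich et al., 2024). The first row uses the root $t\approx0.0338$ of (4), and the other two use Corollary 3.6.

| $a$ | $AUC_{ROC}$ | Published minimum $L$ | True minimum | Maximum $U$ |
|---|---|---|---|---|
| 1 | 0.875 | 0.7253 | 0.7246 | 0.9355 |
| 100 | 0.875 | 0.0380 | $4/117\approx0.0342$ | 0.8762 |
| 100 | 0.7 | 0.0163 | $8/549\approx0.0146$ | 0.7025 |

The correction supports that paper's practical conclusion: when positives are rare, a high ROC area is compatible with a very low PR area.

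### 4.2. Bounds on $AUC_{ROC}$ at fixed $AUC_{PR}$

Fix $a>0$ and $AUC_{PR}=k$, with $1-a\ln\frac{1+a}{a}<k<1$. Theorem 3.9 of (Mihelich et al., 2024) bounds $AUC_{ROC}$ by inverting the two formulas in (1).

Its lower bound stands. Indeed, $k\le U$ rearranges to

$$AUC_{ROC}\ge(1+a)e^{-(1-k)/a}-a,$$

with equality for a curve of the form $g^*$.

Its upper bound is $1-c$, where $c\in(0,1)$ solves $L=k$, and this bound fails. For that $c$, the minimizer has $T(g_t)<k$. By dominated convergence, $T(\theta g_t)$ is continuous in $\theta\in[0,1]$, and it equals $1$ at $\theta=0$. Some $\theta\in(0,1)$ therefore gives a curve with PR area $k$ and ROC area $1-\theta c>1-c$.

When $a\ge1$ and $\frac{2}{3(1+a)}\le k\le\frac13$, the correct value has the closed form

$$AUC_{ROC}^{max}=1-\frac{8-9k}{18ak}.$$

To see this, note that (9) forces $m\ge\frac{8-9k}{18k}$. For these $k$, that number lies in $[\frac56,\frac{4a+1}6]$, so Corollary 3.6 shows that it is attained.

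## 5. Conclusion

At a fixed class ratio and a fixed $AUC_{ROC}$, the published maximum of $AUC_{PR}$ follows from two pointwise inequalities. The published minimum is correct only when $AUC_{ROC}$ is $0$ or $1$. In every other case the minimum over all curves is given by (5). It is attained by a curve whose precision grows like the square root of recall up to a point $t\le1$, after which the false positive rate stays constant.

## Impact Statement

This work is theoretical. Guarantees or model comparisons that rely on $L$ as a lower bound should be recomputed with (5) or (9).
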